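# High dimensional feature matching with outliers and unknown variances: a distance ratio approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature matching seeks the counterparts of $n$ noisy $d$-dimensional vectors among $m=n+k$ noisy candidates, of which $k$ are outliers. When each feature has its own unknown noise level, the smallest normalized separation that permits exact recovery was only known to lie between the orders $(d\log m)^{1/4}$ and $\sqrt d$. We determine it for $\log m=o(d)$. It is asymptotic to $\sqrt d$, and for $k\to\infty$ we also find the exact second term, which is $\sqrt{5\log k}$ if $k\le n^{5/3}$ and $\sqrt{3\log n}+\sqrt{2\log(k/n)}$ otherwise. We obtain the corresponding outlier threshold under every bound on the ratio of the noise levels. One polynomial-time estimator attains all these thresholds. It screens candidate pairs by a pivotal ratio of squared distances and matches the remaining pairs greedily. Separation of order $\sqrt d$ is needed only between inliers and outliers.

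## 1 Introduction

Matching two collections of feature vectors is a basic step in computer vision (Lowe, 2004) and in database alignment (Dai et al., 2019). The vectors are usually high dimensional, and many candidates have no counterpart. Noise levels differ between features and are hard to estimate, since each feature is seen at most twice and the pairing is unknown.

Statistically, we observe $m$ features in Gaussian noise, together with independent copies of $n$ of them in unknown order. The separation of two features is the distance between their means divided by their joint noise level. Write $\kappa_{\rm in}$ for the separation among inliers and $\kappa_{\rm out}$ for that between inliers and outliers. Without outliers, Collier and Dalalyan (2016) show that the minimax separation in high dimension has order $(d\log n)^{1/4}$, whether or not the variances are known.

Galstyan, Minasyan and Dalalyan (2022) introduce outliers, and theirs is the closest earlier work. For unknown variances, they prove that minimizing the sum of log-distances succeeds once both separations exceed $(1+o(1))\sqrt{2d}$. They attribute the order $\sqrt d$ to the problem itself. However, their lower bound $\sqrt{d/20}$ covers only distance-based M-estimators, and their bound for arbitrary estimators has order $(d\log m)^{1/4}$. Their stated target is the smallest possible threshold for $\kappa_{\rm out}$, and their Remark 3 asks for sharp constants.

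Later work treats outliers in both samples with a common noise level (Minasyan et al., 2023) and an unknown affine transformation (Galstyan et al., 2026). Thresholds for random features with identically distributed noise are given by Dai et al. (2019) and Kunisky and Niles-Weed (2022). These results leave the gap between $(d\log m)^{1/4}$ and $\sqrt d$ open.

Our main contribution closes this gap, with sharp constants. If the noise levels differ by a factor of at most $r\in[1,\infty]$, the threshold for $\kappa_{\rm out}^2$ over all estimators is
$$\frac{r^2-1}{r^2+1}\,d\;+\;\text{an explicit term of order }\sqrt{d\log k}.$$
It is attained without knowledge of $r$ as soon as $\kappa_{\rm in}\gg(d\log 2n)^{1/4}$. We also locate the source of the term linear in $d$: only outliers in a thin shell around an inlier can cause an error.

Several ingredients have earlier sources. Hall et al. (2005) describe how unequal variances mislead nearest neighbors in high dimension. Sarkar and Ghosh (2020) compare two points through their distances to third points. Sun et al. (2022) remove an unknown noise level in change-point tests by a ratio of squared distances with an exact Fisher law, and we apply that device to triangles. Greedy matching is classical (Reingold and Tarjan, 1981). Our two-level union bound is of the kind used for the generalized random energy model (Derrida, 1985).

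Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 compares them with earlier procedures. Proofs are in the appendices.

## 2 Feature matching based on distance ratios

We observe
$$Y_j=\theta_j+\sigma_j\zeta_j\quad(j\in[m]),\qquad X_i=\theta_{\pi(i)}+\sigma_{\pi(i)}\xi_i\quad(i\in[n]),$$
where the $\xi_i,\zeta_j$ are independent $\mathcal N(0,I_d)$ vectors. The means $\theta_j\in\mathbb R^d$, the noise levels $\sigma_j>0$ and the injection $\pi:[n]\to[m]$ are unknown. Indices in the image of $\pi$ are *inliers*, and the other $k=m-n\ge1$ are *outliers*. The goal is to recover $\pi$.

### 2.1 Notation

Let $\Theta(\kappa_{\rm in},\kappa_{\rm out},r)$ be the set of parameters with $\max_j\sigma_j/\min_j\sigma_j\le r$ such that, for every inlier $i$ and every $j\ne i$,
$$\frac{\|\theta_i-\theta_j\|^2}{\sigma_i^2+\sigma_j^2}\ \ge\ \begin{cases}\kappa_{\rm in}^2,& j\text{ an inlier},\\ \kappa_{\rm out}^2,& j\text{ an outlier}.\end{cases}$$
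The value $r=\infty$ leaves the variances unrestricted. The minimax risk is
$$\mathcal R(\kappa_{\rm in},\kappa_{\rm out},r)=\inf_{\tilde\pi}\ \sup_{\Theta(\kappa_{\rm in},\kappa_{\rm out},r)}\mathbb P(\tilde\pi\ne\pi),$$
with the infimum over all estimators. Throughout,
$$b=r^{-2}\in[0,1],\qquad \gamma=\frac{1-b}{1+b},\qquad V=4+4b-2b^2\in[4,6],\qquad \nu=\min(n,k).$$
For $0\le A\le K$, put
$$\Lambda(A,K)=\max_{0\le x\le A}\Big\{\sqrt{12dx}+\sqrt{2Vd(K-x)}\Big\}.$$
By concavity the maximum is attained at $x=\min\{A,6K/(6+V)\}$. The second-order term of the threshold is governed by
$$\tau^*=\Lambda(\log\nu,\log k)=\begin{cases}\sqrt{2(6+V)\,d\log k},& k\le n^{1+V/6},\\[2pt] \sqrt{12\,d\log n}+\sqrt{2V d\log(k/n)},& k>n^{1+V/6}.\end{cases}$$
It always lies between $\sqrt{8d\log k}$ and $\sqrt{24d\log k}$.

### 2.2 Distance ratio

Two copies of one feature need not be close to each other, but they are nearly equidistant from every other observation. The following ratio measures this on a scale free of the noise level.

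**Definition 2.1.** For points $X,Y,Z$ with $a=\|X-Y\|^2$, $p=\|X-Z\|^2$ and $q=\|Y-Z\|^2$, the *distance ratio* is
$$R(X,Y;Z)=\frac{(p-q)^2}{a\,(2p+2q-a)}.$$

### 2.3 Estimation of the matching map

Write $D_{ij}=\|X_i-Y_j\|^2$.

**Algorithm 1** (input: the two samples and a number $L>0$).

1. Call $(i,j)$ *admissible* if $R(X_i,Y_j;Z)\le 2L/d$ for each of the other $n+m-2$ observations $Z$.
2. Examine the admissible pairs in increasing order of $D_{ij}$. Accept a pair if neither of its points is already matched.
3. Complete the accepted pairs arbitrarily to an injection $\hat\pi$.

The running time is $O(m^2d+nm^2)$. The choice $L=3\log m$ suffices for our sharp threshold, so no knowledge of $r$, $\kappa_{\rm in}$ or $\kappa_{\rm out}$ is needed.

## 3 Theoretical properties

### 3.1 Theoretical properties of the distance ratio

**Proposition 3.1 (Pivotal property).** Let $d\ge2$. For every parameter value, every $i$ and every other observation $Z$, the ratio $R=R(X_i,Y_{\pi(i)};Z)$ satisfies
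$$\frac{(d-1)R}{1-R}\sim F_{1,d-1}.$$
All true pairs are admissible with probability at least $1-4m^2e^{-L}$.

Thus the admissible pairs form a confidence set for the matching, without any separation assumption.

### 3.2 Quality of the estimator

#### 3.2.1 Probability of exact recovery

**Theorem 3.2 (Exact recovery).** Let $\alpha\in(0,1)$ and $\log(m^2/\alpha)\le L\le d/900$. Consider either of the following cases.

- **(a)** $\kappa_{\rm in}^2\ge7\sqrt{d\log(n^2/\alpha)}$, with $A=\log(n/\alpha)$ and $K=\log(nk/\alpha)$.
- **(b)** $\kappa_{\rm in}^2\ge30\sqrt{dL}$, with $A=\log(\nu/\alpha)$ and $K=\log(k/\alpha)$.

If
$$(1+b)\kappa_{\rm out}^2\ \ge\ (1-b)d+\Lambda(A,K)+40K,\tag{3.1}$$
then $\mathbb P(\hat\pi\ne\pi)\le12\alpha$ on $\Theta(\kappa_{\rm in},\kappa_{\rm out},r)$.

In case (a), the inlier separation has the order that Collier and Dalalyan (2016) show to be necessary without outliers. In case (b), screening leaves each outlier at most one inlier to compete with, which replaces $nk$ by $k$.

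Outliers much closer than (3.1) allows can also be harmless.

**Proposition 3.3 (Recovery outside a thin shell).** Let $\alpha$, $L$ and $\kappa_{\rm in}$ be as in Theorem 3.2(b). Suppose that every inlier $i$ and outlier $j$ satisfy
$$\Big|\,\|\theta_i-\theta_j\|^2-d(\sigma_i^2-\sigma_j^2)\Big|>22\,\sigma_i^2\sqrt{dL}.$$
Then $\mathbb P(\hat\pi\ne\pi)\le10\alpha$.

#### 3.2.2 Minimum separation of the outliers

A single outlier already forces the leading term of (3.1) on every estimator.

**Proposition 3.4.** Let $n,k,d\ge1$, $r\in(1,\infty]$ and $x>0$. If $\kappa_{\rm out}^2\le\gamma(d-2\sqrt{dx})$, then $\mathcal R(\kappa_{\rm in},\kappa_{\rm out},r)\ge\frac12-e^{-x}$ for every $\kappa_{\rm in}$.

Our main result shows that the second term is also exact. All of $n,k,d,r,\kappa_{\rm in},\kappa_{\rm out}$ may vary along the sequence.

**Theorem 3.5 (Sharp threshold).** Suppose that $k\to\infty$ and $\log m=o(d)$. Let $r\in[1,\infty]$ and fix $\delta\in(0,1)$.

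1. If $(1+b)\kappa_{\rm out}^2\ge(1-b)d+(1+\delta)\tau^*$ and $\kappa_{\rm in}^2/\sqrt{d\log 2n}\to\infty$, then Algorithm 1 with $L=3\log m$ satisfies $\mathbb P(\hat\pi\ne\pi)\to0$ uniformly on $\Theta(\kappa_{\rm in},\kappa_{\rm out},r)$.
2. If $(1+b)\kappa_{\rm out}^2\le(1-b)d+(1-\delta)\tau^*$, then $\mathcal R(\kappa_{\rm in},\kappa_{\rm out},r)\to1$, however large $\kappa_{\rm in}$ is.

Define the minimax separation by $\kappa^*=\inf\{\kappa:\mathcal R(\kappa,\kappa,r)\le1/4\}$.

**Corollary 3.6.** Fix $r\in(1,\infty]$ and suppose that $\log m=o(d)$. Then $\kappa^*=(1+o(1))\sqrt{\gamma d}$. If also $k\to\infty$, then
$$(\kappa^*)^2=\gamma d+(1+o(1))\frac{\tau^*}{1+b}.$$
For unrestricted variances this reads
$$\kappa^*=\sqrt d+(1+o(1))\times\begin{cases}\sqrt{5\log k},&k\le n^{5/3},\\[2pt]\sqrt{3\log n}+\sqrt{2\log(k/n)},&k>n^{5/3}.\end{cases}$$

## 4 Comparison with earlier procedures

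### 4.1 Comparison of separation bounds

The table gives leading terms for unknown variances and $\log m=o(d)$.

| | Galstyan et al. (2022) | This paper |
|---|---|---|
| Sufficient $\kappa_{\rm out}$, $r=\infty$ | $\sqrt{2d}$ | $\sqrt d$ |
| Sufficient $\kappa_{\rm out}$, fixed $r>1$ | $\sqrt{2d\min(1,r-1)}$ | $\sqrt{\gamma d}$ |
| Sufficient $\kappa_{\rm in}$, $r=\infty$ | $\sqrt{2d}$ | order $(d\log 2n)^{1/4}$ |
| Lower bound for all estimators, fixed $r>1$ | order $(d\log m)^{1/4}$ | $\sqrt{\gamma d}$ |

### 4.2 The role of screening

Call a rule *monotone* if it never leaves an $X_i$ strictly closer to an unmatched candidate than to its assigned one. Least squares, least sum of logarithms and greedy matching without screening are monotone. Two examples separate Algorithm 1 from all such rules.

*An outlier with less noise.* Take $n=k=1$, $\pi(1)=1$, $\theta_2=\theta_1$ and $\sigma_2=\sigma_1/2$. As $d\to\infty$, we have $D_{12}/D_{11}\to5/8$ in probability, so every monotone rule fails with probability tending to one. Proposition 3.3 applies, although $\kappa_{\rm out}=0$.

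*One outlier near many inliers.* Take $k=1$, $n\le d$, $n\to\infty$ and $\kappa^2=d+c\sqrt d$ with $c>0$ fixed. Place the outlier $Y_m$ at the origin with noise level $\sigma_0$. Give inlier $i$ unit noise and mean $\kappa\sqrt{1+\sigma_0^2}\,e_i$. Both separations are at least $\kappa$.

At $\sigma_0=0$, the variables $(D_{im}-D_{ii})/\sqrt d$ are i.i.d. and converge in law to $\mathcal N(c,10)$. One of them is therefore negative with probability tending to one, and by continuity this persists for sufficiently small $\sigma_0>0$. Every monotone rule fails for every $c$. By Theorem 3.2(b), the error of Algorithm 1 with $L=3\log m$ is eventually at most $12\alpha$ whenever $c>\sqrt{20\log(1/\alpha)}$.

## Conclusion

We have determined the minimax separation for high dimensional feature matching with outliers and unknown variances, including the exact second-order term as the number of outliers grows. A pivotal screening step followed by greedy matching attains it for every variance ratio. The results concern spherical Gaussian noise. We have not determined the sharp constants when $\kappa_{\rm in}$ is itself of the critical order $(d\log n)^{1/4}$.

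## Appendix A. Properties of the distance ratio and the estimator

In this appendix we relabel so that $\pi(i)=i$. Put
$$M_{ij}=\|\theta_i-\theta_j\|^2+d(\sigma_i^2+\sigma_j^2).$$
This is the mean of $D_{ij}$, and also of $\|Y_i-Y_j\|^2$ when $i\ne j$. In particular $M_{ii}=2d\sigma_i^2$.

We use Lemma 8.1 of Birgé (2001). If $\chi$ is chi-squared with $d$ degrees of freedom and noncentrality $B\ge0$, then each of the events
$$\chi\ge d+B+2\sqrt{(d+2B)x}+2x,\qquad \chi\le d+B-2\sqrt{(d+2B)x}$$
has probability at most $e^{-x}$. Since $d+2B\le(d+B)^2/d$, every spherical Gaussian vector $W$, with any mean, satisfies
$$\mathbb P\Big(\big|\|W\|^2-\mathbb E\|W\|^2\big|>3\sqrt{x/d}\;\mathbb E\|W\|^2\Big)\le2e^{-x}\qquad(0<x\le d/4).\tag{A.1}$$

**Proof of Proposition 3.1.** Let $C=(X+Y)/2$. Then $\langle X-Y,Z-C\rangle=(q-p)/2$ and $\|Z-C\|^2=(2p+2q-a)/4$. So $R$ is the squared cosine of the angle between $X-Y$ and $Z-C$.

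For a true pair, $X_i-Y_i=\sigma_i(\xi_i-\zeta_i)$ is independent of $X_i+Y_i$ and of the other observations, and its direction is uniform. Hence $R$ has the law of $U^2$, where $U$ is a coordinate of a uniform unit vector. This gives the Fisher law.

The odd moments of $U$ vanish, and
$$\mathbb EU^{2l}=\frac{(2l-1)!!}{d(d+2)\cdots(d+2l-2)}\le\frac{(2l-1)!!}{d^l}.$$
Thus $\mathbb Ee^{\lambda U}\le e^{\lambda^2/(2d)}$ and $\mathbb P(R>2L/d)\le2e^{-L}$. A union bound over $n(n+m-2)\le2m^2$ triples finishes the proof. ∎

**Lemma A.1.** Algorithm 1 returns $\pi$ if:

1. every true pair is admissible;
2. $D_{il}>\min(D_{ii},D_{ll})$ for all distinct inliers $i,l$;
3. $D_{ij}>D_{ii}$ for every admissible $(i,j)$ with $j$ an outlier.

*Proof.* Suppose that $(i,j)$ is the first false pair accepted. Every true pair examined earlier was accepted, since its two points were still free. As $X_i$ is free, $(i,i)$ has not been examined, so $D_{ij}\le D_{ii}$. If $j$ is an inlier, then likewise $D_{ij}\le D_{jj}$. This contradicts condition 2 or 3. So no false pair is accepted, and each true pair is accepted when examined. ∎

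Let $z=\sqrt{L/d}\le1/30$. Call an inlier $i$ a *host* of an outlier $j$ if
$$M_{ij}\le(1+7z)M_{ii}\quad\text{and}\quad M_{lj}\ge(1-11z)M_{il}\ \text{ for every inlier }l,\text{ including }l=i.\tag{A.2}$$
This relation depends only on the parameters.

**Lemma A.2.** With probability at least $1-4m^2e^{-L}$, whenever $j$ is an outlier, $(i,j)$ is admissible and $D_{ij}\le D_{ii}$, the inlier $i$ is a host of $j$. If $\kappa_{\rm in}^2\ge30\sqrt{dL}$, each outlier has at most one host.

*Proof.* There are at most $2m^2$ squared distances of the forms $D_{ij}$ and $\|Y_j-Y_l\|^2$. By (A.1), with the stated probability all are within a factor $1\pm3z$ of their means. Work on this event, and note that $3z\le0.1$.

From $D_{ij}\le D_{ii}$ we get $M_{ij}\le\frac{1+3z}{1-3z}M_{ii}\le(1+7z)M_{ii}$.

For an inlier $l$, apply admissibility with $Z=Y_l$, so that $a=D_{ij}$, $p=D_{il}$ and $q=\|Y_j-Y_l\|^2$. We have $a\le1.1M_{ii}\le2.2M_{il}$ and $p\le1.1M_{il}$. If $q<p$, then
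$$(p-q)^2\le2z^2\cdot4ap\le(4.4\,zM_{il})^2.$$
In either case $q\ge p-4.4zM_{il}\ge(1-7.4z)M_{il}$. Therefore $M_{lj}\ge q/(1+3z)\ge(1-11z)M_{il}$, which proves (A.2).

Suppose now that $i\ne l$ both host $j$, with $\sigma_l\le\sigma_i$. Then
$$(1-11z)(d+\kappa_{\rm in}^2)(\sigma_i^2+\sigma_l^2)\le M_{lj}\le(1+7z)M_{ll}\le(1+7z)\,d(\sigma_i^2+\sigma_l^2).$$
This gives $\kappa_{\rm in}^2\le18zd/(1-11z)<30zd$, a contradiction. ∎

**Lemma A.3.** Let $0<A\le K\le d/900$ and assume (3.1). Let $S$ be a deterministic set of at most $\alpha e^K$ inlier–outlier pairs, involving at most $\alpha e^A$ inliers. Then
$$\mathbb P\big(D_{ij}\le D_{ii}\text{ for some }(i,j)\in S\big)\le2\alpha.$$

*Proof.* Put $x=\min\{A,6K/(6+V)\}$, $y=K-x$ and
$$s=\sqrt{\frac{x}{3d}},\qquad t=\sqrt{\frac{2y}{Vd}},\qquad \tau=\Lambda(A,K)+40K=6ds+Vdt+40K.$$
Then $s\le t\le1/42$, and $s=t$ unless $x=A$.

Fix $(i,j)\in S$. Let $W=(Y_j-\theta_i)/\sigma_i\sim\mathcal N(\mu,\beta I_d)$, where $\beta\ge b$ and $\|\mu\|^2\ge(1+\beta)\kappa_{\rm out}^2$. Define
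$$H_i=\|\zeta_i\|^2-2\langle\xi_i,\zeta_i\rangle,\qquad G=\|W\|^2-2\langle\xi_i,W\rangle.$$
The event $D_{ij}\le D_{ii}$ is the event $G\le H_i$.

*Step 1: the inlier term.* The quadratic form $H_i$ has eigenvalues $(1\pm\sqrt5)/2$, each with multiplicity $d$. Using $-\frac12\log(1-2v)-v\le v^2/(1-2|v|)$ for $|v|<1/2$, we obtain
$$\log\mathbb Ee^{\lambda(H_i-d)}\le\frac{3d\lambda^2}{1-4\lambda}\qquad(0\le\lambda<1/4).\tag{A.3}$$
By the sub-gamma tail bound (Boucheron et al., 2013, Section 2.4), (A.3) implies $\mathbb P(H_i>d+h)\le e^{-A}$ for $h=\sqrt{12dA}+4A$. So with probability at least $1-\alpha$, all inliers involved in $S$ have $H_i\le d+h$. At $\lambda=s$, the right side of (A.3) is at most $x(1+5s)$.

*Step 2: the joint transform.* We have
$$\mathbb E[e^{sH_i}\mid\xi_i]=(1-2s)^{-d/2}\exp\Big(\frac{2s^2\|\xi_i\|^2}{1-2s}\Big).$$
Under the law tilted by $e^{sH_i}$, the vector $\xi_i$ is therefore $\mathcal N(0,\omega I_d)$ with
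$$\omega=\frac{1-2s}{1-2s-4s^2}\le1+5s^2.$$
The vector $W$ keeps its law and remains independent of $\xi_i$. With $u=t-2\omega t^2\in(0,t]$, it follows that
$$\frac{\mathbb Ee^{sH_i-tG}}{\mathbb Ee^{sH_i}}=\mathbb Ee^{-u\|W\|^2}\le(1+2u\beta)^{-d/2}\exp\Big(-\frac{u(1+\beta)\kappa_{\rm out}^2}{1+2u\beta}\Big).$$
Since $2u<1$, the right side decreases in $\beta$, so we may replace $\beta$ by $b$. Next use (3.1), and then $\log(1+v)\ge v-v^2/2$ and $1/(1+v)\ge1-v$. The logarithm of the right side is at most
$$-u(d+\tau)+u^2\big((2b-b^2)d+2b\tau\big)\le-t(d+\tau)+\tfrac12Vdt^2+10s^2t^2d+5t^2\tau.$$
As $Vdt^2/2=y$, we conclude that
$$\log\mathbb Ee^{s(H_i-d)-t(G-d)}\le x(1+5s)-t\tau+y+10s^2t^2d+5t^2\tau.\tag{A.4}$$

*Step 3: a truncated Chernoff bound.* Since $t\ge s$,
$$\mathbf 1\{G\le H_i\le d+h\}\le e^{t(H_i-G)+(t-s)(d+h-H_i)}=e^{(t-s)h}\,e^{s(H_i-d)-t(G-d)}.$$
Either $s=t$ or $x=A$, so $(t-s)h=(t-s)(6ds+4x)$. Also $6ds^2=2x$ and $t\tau=6dst+2y+40Kt$. Substituting in (A.4) gives
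$$\log\mathbb P(G\le H_i\le d+h)\le-K+\big[4x(t-s)+5sx\big]+10s^2t^2d+5t^2\tau-40Kt.$$
The bracket is at most $5Kt$, and $10s^2t^2d\le Kt$. Moreover $t\tau\le3y+2y+40K/42\le6K$, so $5t^2\tau\le30Kt$. The probability is thus at most $e^{-K}$. Summing over $S$ and adding the bound of Step 1 gives $2\alpha$. ∎

**Proof of Theorem 3.2.** We check the conditions of Lemma A.1. Condition 1 fails with probability at most $4\alpha$ by Proposition 3.1.

Let $z'=\sqrt{\log(n^2/\alpha)/d}\le1/30$. In both cases $\kappa_{\rm in}^2\ge7z'd$. By (A.1), with probability at least $1-2\alpha$ the $n^2$ squared distances $D_{il}$ with $i,l\in[n]$ are within a factor $1\pm3z'$ of their means. Then, for $i\ne l$ and $\sigma=\min(\sigma_i,\sigma_l)$,
$$D_{il}\ge(1-3z')(1+7z')\,2d\sigma^2>(1+3z')\,2d\sigma^2\ge\min(D_{ii},D_{ll}).$$
This is condition 2.

In case (a), apply Lemma A.3 to all $nk$ inlier–outlier pairs. Condition 3 then fails with probability at most $2\alpha$.

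In case (b), let $S$ consist of the pairs $(i,j)$ in which $i$ hosts $j$. By Lemma A.2, $S$ has at most $k$ pairs and involves at most $\nu$ inliers. Lemmas A.2 and A.3 show that condition 3 fails with probability at most $4\alpha+2\alpha$. The total is at most $12\alpha$. ∎

**Proof of Proposition 3.3.** The hypothesis says that $|M_{ij}-M_{ii}|>11zM_{ii}$. By (A.2) with $l=i$, no outlier has a host. So condition 3 of Lemma A.1 fails with probability at most $4\alpha$, by Lemma A.2. Conditions 1 and 2 contribute $6\alpha$ as before. ∎

**Proof of Theorem 3.5, part 1.** Subadditivity of the square root and $V\le6$ give
$$\Lambda(A+c,K+c)\le\Lambda(A,K)+2\sqrt{12dc}\qquad(c\ge0).\tag{A.5}$$
Let $T=\kappa_{\rm in}^2/\sqrt{d\log2n}\to\infty$ and $\alpha=1/\min(T,\log k)\to0$. Eventually $\log(m^2/\alpha)\le L\le d/900$. Split the sequence into two parts.

Where $\kappa_{\rm in}^2\ge30\sqrt{dL}$, use case (b) of Theorem 3.2. Taking $c=\log(1/\alpha)=o(\log k)$ in (A.5) gives $\Lambda(A,K)\le(1+o(1))\tau^*$.

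On the remaining part, $\log2n\le900L/T^2=o(\log m)$, and hence $\log n=o(\log k)$. Case (a) applies, because $\log(n^2/\alpha)\le2\log n+\log T=o(T^2\log2n)$. Taking $c=\log(n/\alpha)=o(\log k)$ in (A.5) gives $\Lambda(A,K)\le\Lambda(0,\log k)+o(\tau^*)\le(1+o(1))\tau^*$.

On both parts $K=O(\log k)=o(\tau^*)$. So (3.1) eventually holds, and the error is at most $12\alpha\to0$. ∎

## Appendix B. Minimum separation of the outliers

For any prior, the minimax risk is at least the Bayes risk minus the prior probability of falling outside $\Theta(\kappa_{\rm in},\kappa_{\rm out},r)$.

**Proof of Proposition 3.4.** First let $b>0$. Take one inlier with mean $0$ and noise level $1$. Take one outlier with mean drawn from $\mathcal N(0,(1-b)I_d)$ and noise level $\sqrt b$. Assign their two labels at random. Give all other features unit noise and place them far apart, so that their separation constraints fail with arbitrarily small probability.

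The two observed candidates are i.i.d. $\mathcal N(0,I_d)$, independent of all other observations. The Bayes risk is therefore at least $1/2$. Their own separation constraint fails with probability $\mathbb P(\gamma\chi^2_d<\kappa_{\rm out}^2)$. Thus
$$\mathcal R\ge\tfrac12-\mathbb P(\gamma\chi_d^2<\kappa_{\rm out}^2).$$
For $r=\infty$, the same bound follows by letting $b\downarrow0$. Birgé's lower tail inequality completes the proof. ∎

**Lemma B.1.** Let $\Sigma$ and $\Sigma+F$ be covariance matrices of order at most three, with $\Sigma\to I$ and $F\to0$. Put $J=d\|F\|_{\rm F}^2/4$. Under $\mathcal N(0,\Sigma+F)^{\otimes d}$, the log-likelihood ratio of this law to $\mathcal N(0,\Sigma)^{\otimes d}$ has mean $(1+o(1))J$ and variance $O(J)$.

*Proof.* Let $\lambda_l$ be the eigenvalues of $\Sigma^{-1/2}F\Sigma^{-1/2}$, so that $\sum_l\lambda_l^2=(1+o(1))\|F\|_{\rm F}^2$. The log-likelihood ratio has the law of $\frac12\sum_l\big(\lambda_l\chi_l-d\log(1+\lambda_l)\big)$, with independent $\chi_l\sim\chi_d^2$. Both claims follow. ∎

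**Proof of Theorem 3.5, part 2.** We build independent blocks, each with one inlier and several outliers. In some block, the true candidate and an outlier will behave as draws from one common law.

If $r=\infty$, replace it by $r=d$. This shrinks the parameter set, and the hypothesis eventually holds with $\delta/2$. So we may assume $b>0$. By passing to subsequences, we may also assume that either $\nu\to\infty$ or $\nu$ is bounded.

*Step 1: parameters.* Put $K=\log k$. Let $x=\min\{\log\nu,6K/(6+V)\}$ if $\nu\to\infty$, and $x=0$ if $\nu$ is bounded. Let $y=K-x\ge2K/5$ and
$$s=\sqrt{\frac{(1-\delta)x}{3d}},\qquad t=\sqrt{\frac{2(1-\delta)y}{Vd}}.$$
Then $s\le t\to0$, $dt^2=O(K)$ and $d(6s+Vt)=(\sqrt{1-\delta}+o(1))\tau^*$. Define the positive numbers
$$w=\frac{1-b+4s+2tb(1+b)}{1-2t-4tb},\qquad\varepsilon=2t(w+b)+2s.\tag{B.1}$$
Uniformly in $b$, we have $w=1-b+4s+(V-2)t+O(t^2)$ and $\varepsilon=2s+2t+O(t^2)$. Therefore
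$$(w+\varepsilon)d=(1-b)d+(\sqrt{1-\delta}+o(1))\tau^*.\tag{B.2}$$

*Step 2: the prior.* Form $\nu$ independent blocks, each with one inlier and $N=\lfloor k/\nu\rfloor$ outliers. Relative to the known center of a block, draw the following independently.

- The inlier has noise level $1$ and mean $\sqrt\varepsilon\,g_0$, with $g_0\sim\mathcal N(0,I_d)$.
- Each outlier has noise level $\sqrt b$ and mean $\sqrt w\,g_j$. Here $g_j$ is standard Gaussian conditioned on the set $\mathcal B=\{g:\|g\|^2\ge d-\sqrt d\,K^{1/4}\}$.
- The inlier's label is uniform among the $N+1$ labels of the block.

Give leftover features unit noise. Place them and the block centers so far apart that all constraints other than those within blocks hold with probability $1-o(1)$.

The Gaussian measure of $\mathcal B$ tends to one by Chebyshev's inequality. So conditioning eventually multiplies the probability of any event involving $(g_0,g_j)$ by at most two. Apply (A.1) at level $2K$ to $g_0$ and $g_0\pm g_j$, and take a union bound over at most $k$ pairs. With probability $1-o(1)$, all blocks satisfy $\|g_0\|^2=d+O(\sqrt{dK})$ and $\langle g_0,g_j\rangle=O(\sqrt{dK})$. Since $\varepsilon\to0$ and $w=O(1)$,
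$$\|\sqrt w\,g_j-\sqrt\varepsilon\,g_0\|^2\ge(w+\varepsilon)d-o(\sqrt{dK}).$$
By (B.2) and $\sqrt{1-\delta}>1-\delta$, this eventually exceeds $(1+b)\kappa_{\rm out}^2$. Thus the prior lies in $\Theta(\kappa_{\rm in},\kappa_{\rm out},r)$ with probability $1-o(1)$. It remains to show that its Bayes risk tends to one.

*Step 3: a common component.* Fix a block, and let $X$ be its point in the first sample. Let $f_{\rm in}$ be the joint density of $X$ and its true candidate. Let $f_{\rm out}$ be the joint density of $X$ and one observed outlier. Under $f_{\rm in}$, the $d$ coordinate pairs are i.i.d. centered Gaussian with covariance
$$\Sigma_{\rm in}=\begin{pmatrix}1+\varepsilon&\varepsilon\\\varepsilon&1+\varepsilon\end{pmatrix}.$$

Let $Q$ be the law of $(X,g,\zeta)$ whose $d$ coordinate triples are i.i.d. centered Gaussian with covariance $\operatorname{diag}(1+\varepsilon,1,1)$. Put $Y=\sqrt w\,g+\sqrt b\,\zeta$. Then $f_{\rm out}$ is the density of $(X,Y)$ under $Q(\cdot\mid g\in\mathcal B)$.

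Define $Q_*$ by adding to this covariance the matrix
$$F=2t\begin{pmatrix}0&\sqrt w&\sqrt b\\\sqrt w&0&-\sqrt{wb}\\\sqrt b&-\sqrt{wb}&-b\end{pmatrix},$$
and let $f_*$ be the density of $(X,Y)$ under $Q_*$. The marginal laws of $X$ and of $g$ are unchanged. In each coordinate, (B.1) gives exactly
$$\operatorname{Cov}_{Q_*}(X,Y)=2t(w+b)=\varepsilon-2s,\qquad \operatorname{Var}_{Q_*}(Y)=w+b-4twb-2tb^2=1+\varepsilon+2s.$$
So $f_*$ has coordinate covariance $\Sigma_{\rm in}+F'$ with $\|F'\|_{\rm F}^2=12s^2$. Also $\|F\|_{\rm F}^2=8t^2(w+b+wb)+4t^2b^2=(2V+o(1))t^2$. The corresponding values of $J$ in Lemma B.1 are
$$\frac d4\|F'\|_{\rm F}^2=(1-\delta)x,\qquad\frac d4\|F\|_{\rm F}^2=(1-\delta+o(1))y.$$

Put $x'=(1-\delta/2)x$ and $y'=(1-\delta/2)y$. If $\nu\to\infty$, then $x\to\infty$. Lemma B.1 and Chebyshev's inequality then show that $f_*\le e^{x'}f_{\rm in}$ on a set of $f_*$-probability $1-o(1)$. If $\nu$ is bounded, this is immediate, since $s=0$ and $f_*=f_{\rm in}$.

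Likewise, the event $\Omega=\{g\in\mathcal B,\ dQ_*/dQ\le e^{y'}\}$ has $Q_*$-probability $1-o(1)$. For every measurable set $E$,
$$Q_*\big(\Omega,\ (X,Y)\in E\big)\le\min\Big\{\int_Ef_*,\ e^{y'}\int_Ef_{\rm out}\Big\}.$$
Hence $\int\min(f_*,e^{y'}f_{\rm out})\to1$. Combining the two statements, the function
$$f=\min\big(f_*,\ e^{x'}f_{\rm in},\ e^{y'}f_{\rm out}\big)$$
satisfies $\int f\to1$.

The densities $f_*,f_{\rm in},f_{\rm out}$ have the same $X$-marginal $f_X$. So $\rho(X)=\int f(X,v)\,dv/f_X(X)$ lies in $[0,1]$ and tends to one in probability.

*Step 4: the Bayes risk.* Given $X$, the $N+1$ candidates of the block, before labels are assigned, are independent. By the definition of $f$ they can be generated as follows. Independently mark the true candidate with probability $e^{-x'}\rho(X)$ and each outlier with probability $e^{-y'}\rho(X)$. Draw every marked candidate from the density proportional to $f(X,\cdot)$. Draw every unmarked candidate from the normalized remainder of its own conditional law.

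Reveal to the estimator which candidates are marked, and whether the true one is among them. This cannot increase the Bayes risk. If the true candidate and $l$ outliers are marked, the true label is conditionally uniform among the $l+1$ marked labels. Any estimator then finds it with probability at most $1/(l+1)$.

Suppose that $\nu$ is bounded. Then $x'=0$, so the true candidate is marked with probability tending to one. The number of marked outliers tends to infinity in probability, because $Ne^{-y'}\ge k^{\delta/2}/(2\nu)$. The Bayes risk in a single block therefore tends to one.

Suppose that $\nu\to\infty$. Restricting to $\rho(X)\ge1/2$, the Bayes risk $p_0$ of one block satisfies
$$p_0\ge\frac12\,\mathbb P\big(\rho(X)\ge\tfrac12\big)\,\frac{e^{-x'}}2\Big(1-\exp\big(-\tfrac12Ne^{-y'}\big)\Big)\ge c\,e^{-x'}\min(1,Ne^{-y'})$$
eventually, for an absolute constant $c>0$. Since $\nu\ge e^x$ and $\nu N\ge k/2$,
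$$\nu p_0\ge c\min\big(e^{\delta x/2},\ k^{\delta/2}/2\big)\to\infty.$$
The blocks are independent, so the posterior factorizes over them. The best probability of recovering all blocks is $(1-p_0)^\nu\to0$. ∎

**Proof of Corollary 3.6.** The risk $\mathcal R(\kappa,\kappa,r)$ is nonincreasing in $\kappa$. Since $\gamma>0$ is fixed, any $\kappa^2\ge\gamma d$ eventually satisfies the inlier conditions used below.

Proposition 3.4 with $x=2$ gives $(\kappa^*)^2\ge\gamma d-O(\sqrt d)$. Theorem 3.2(b) with $\alpha=1/48$ and $L=\log(48m^2)$ gives $(\kappa^*)^2\le\gamma d+o(d)$. For $k\to\infty$, the second-order term follows from Theorem 3.5, since $\delta$ is arbitrary. Finally, for $r=\infty$ we have $b=0$ and $V=4$, and
$$\sqrt{d+(1+o(1))\tau^*}=\sqrt d+(1+o(1))\frac{\tau^*}{2\sqrt d}.$$
Substituting the formula for $\tau^*$ gives the last claim. ∎
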